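# Censored Exploration by Counting: A Short Proof for the Dark Pool Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, complete proof that the optimistic Kaplan-Meier algorithm of Ganchev, Kearns, Nevmyvaka and Wortman Vaughan learns near-optimal allocations from censored data in polynomial time. After one union bound over Hoeffding's inequality, the argument is deterministic and ends with the pigeonhole principle. It shows that, with high probability, only polynomially many allocations *in the entire infinite run* fail to be $\epsilon$-optimal. We also show that the strictest reading of the original theorem is false, and that it becomes true if the learner eventually stops reestimating.

## 1 Introduction

We revisit the problem of *multi-venue exploration from censored data*. A trader repeatedly splits an order of at most $V$ units among $K$ venues, such as the stock exchanges known as *dark pools*. Each venue can absorb a random number of units. When a venue absorbs everything it is sent, the trader does not learn how much more it would have taken.

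Ganchev et al. (2009) proposed allocating greedily according to slightly optimistic Kaplan-Meier estimates. Their main result (their Theorem 3) asserts that, with confidence $1-\delta$, a learning period polynomial in $K$, $V$, $1/\epsilon$ and $\ln(1/\delta)$ suffices to make each later allocation $\epsilon$-optimal with probability $1-\epsilon$. Their proof measures progress by informative observations, which arrive at random. Its last step is only sketched, and relies on an unproved claim that performance improves over time.

Our main contribution is a simpler proof for the same algorithm, with the same thresholds. We measure progress by *what the algorithm submits*. Call the $s$th unit of an order to venue $i$ a *slot*. We show that a greedy allocation is $\epsilon$-optimal whenever each of its slots has been used $n$ times before, for a polynomial $n$. There are $KV$ slots, so there are at most $KVn$ exceptions. We need no optimality theorem for greedy allocation, no accuracy lemma above the algorithm's cut-offs, no tracking of how the cut-offs move, and no comparison of early and late performance.

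The original statement needs one clarification, since it does not say what the probability $1-\epsilon$ is over. Its proof sketch concludes that a $1-\epsilon$ fraction of later steps are $\epsilon$-optimal, and our Theorem 1 proves and strengthens that conclusion. One could instead ask for a fixed deadline after which the guarantee holds at every step, conditionally on the past. That version is false for this algorithm (Theorem 2). It holds if the polynomially many exceptional steps need not come first, or if the learner keeps suitable estimates at the deadline (Theorem 3).

### 1.1 Related Work

The closest work is that of Ganchev et al. (2009), and we know of no other analysis of their algorithm. We use none of their results, but we keep two of their ideas: bounding the Kaplan-Meier product one factor at a time, and comparing allocations by exchanging units. Our Lemma 3 is a shortened form of their Exploitation Lemma. Their Exploration Lemma and closing argument are replaced by Lemma 2(b) and a count.

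Counting trials until something becomes known is the pigeonhole argument of E$^3$ and RMAX (Kearns and Singh, 2002, Brafman and Tennenholtz, 2003). Bounding the total number of suboptimal steps follows Kakade (2003). Huh et al. (2011) use Kaplan-Meier estimates for single-venue inventory control, with asymptotic guarantees. Agarwal et al. (2010) obtain regret bounds for dark pools, even against an adversary, using different algorithms. Counts of submissions above each level also appear in recent work on censored demand (Han et al., 2026, Zhang et al., 2026), there in connection with other estimators.

## 2 Preliminaries

At step $t$ the learner receives a volume $V^t\in\{1,\dots,V\}$, drawn from an unknown distribution $Q$. It chooses an *allocation* $\vec v$ of nonnegative integers with $\sum_{i=1}^K v_i=V^t$. Each venue $i$ then draws a nonnegative integer $s_i$ from an unknown distribution $P_i$, and the learner sees only $r_i=\min\{s_i,v_i\}$. All draws are independent. We omit time indices where possible.

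Write $T_i(s)=\Pr(s_i\ge s)$. Since $r_i$ counts the $s\in\{1,\dots,v_i\}$ with $s_i\ge s$, the expected number of units consumed is

$$F(\vec v)=\sum_{i=1}^K\sum_{s=1}^{v_i}T_i(s). \tag{1}$$

An allocation is *$\epsilon$-optimal* if no allocation of the same volume exceeds its value by more than $\epsilon$. Throughout, $\epsilon,\delta\in(0,1)$.

A *slot* is a pair $(i,s)$ with $1\le s\le V$. On a given step it is

- *used* if $v_i\ge s$;
- *reached* if it is used and $r_i\ge s-1$;
- *filled* if $r_i\ge s$.

Let $A_i(s)$, $N_i(s)$ and $H_i(s)$ count the earlier steps on which it was used, reached and filled, respectively. Each count is nonincreasing in $s$.

## 3 Greedy Allocation

Given estimates $\hat T_i$ of the tails, units are placed as follows. Ties may be broken by any rule.

> **Algorithm 1:** *Greedy*.
> Start from $\vec v=\vec 0$. Until the volume is exhausted, add one unit to a venue $i$ that maximizes $\hat T_i(v_i+1)$.

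If each $\hat T_i$ is nonincreasing, the output satisfies

$$\hat T_j(v_j+1)\le \hat T_i(v_i)\qquad\text{whenever } i\ne j \text{ and } v_i\ge1. \tag{2}$$

Indeed, when venue $i$ won its last unit, venue $j$ held at most $v_j$ units and so offered at least $\hat T_j(v_j+1)$.

## 4 The Algorithm and Its Analysis

With the convention $0/0=1$, the true tail and its Kaplan-Meier estimate (Kaplan and Meier, 1958) are

$$T_i(s)=\prod_{u=1}^s q_i(u),\qquad \bar T_i(s)=\prod_{u=1}^s\frac{H_i(u)}{N_i(u)},\qquad\text{where } q_i(u)=\frac{T_i(u)}{T_i(u-1)}.$$

The algorithm has an internal confidence parameter $\delta_0$, which Ganchev et al. take to be $\delta$ divided by a polynomial. Any $\delta_0\le\delta/K$ will do here. Put

$$L=\ln(2V/\delta_0),\qquad m_s=\left\lceil 128\,(sV/\epsilon)^2L\right\rceil .$$

The following is their Algorithm 2 with its subroutine written out. Their $N_{i,s-1}$ and $D_{i,s-1}$ are our $N_i(s)$ and $N_i(s)-H_i(s)$.

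> **Algorithm 2:** Optimistic Kaplan-Meier allocation.
> Begin with arbitrary estimates. On each step, allocate $V^t$ by *Greedy*, observe the outcome, and update the counts. Then, for each venue $i$:
>
> 1. Let the *cut-off* $c_i$ be the largest $s$ with $N_i(s)\ge m_s$, or $0$ if there is none.
> 2. Set $\hat T_i=\bar T_i$, except that $\hat T_i(c_i+1)=\bar T_i(c_i)$ if $c_i<V$.

From the second step on, each $\hat T_i$ is nonincreasing. For the analysis, define

$$\eta=\frac{\epsilon}{3V},\qquad n=\left\lceil\frac{2m_V}{\eta}\right\rceil,$$

and call slot $(i,s)$ *familiar* once $A_i(s)\ge n$. The proof has three steps.

**Step 1:** With high probability, the estimates are always accurate up to the cut-offs, and a familiar slot lies above a cut-off only if it is rarely reached.

**Step 2:** On that event, a greedy allocation that uses only familiar slots is $\epsilon$-optimal.

**Step 3:** At most $KVn$ steps use an unfamiliar slot.

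### 4.1 Convergence of the Estimates

Our only probabilistic tool is the standard maximal form of Hoeffding's inequality.

**Lemma 1** *Suppose that on each step a coin may or may not be tossed. Suppose that, given all earlier steps and given that it is tossed, it lands heads with probability $p$. Let $\ell,\alpha>0$. With probability at least $1-2e^{-2\ell\alpha^2}$, the fraction of heads is within $\alpha$ of $p$ at all times when at least $\ell$ tosses have been made.*

**Proof:** A Bernoulli($p$) variable $X$ satisfies $\mathrm E\,e^{\theta(X-p)}\le e^{\theta^2/8}$ for all real $\theta$ (Hoeffding, 1963). Hence, if $k$ and $h$ count the tosses and heads so far, both processes $\exp(\pm4\alpha(h-pk)-2\alpha^2k)$ are nonnegative supermartingales starting at $1$. Such a process ever reaches a level $x$ with probability at most $1/x$ (Ville, 1939). If $k\ge\ell$ and $|h/k-p|>\alpha$, one of the two exceeds $e^{2\ell\alpha^2}$. ∎

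**Lemma 2** *With probability at least $1-\delta/2$, the following hold for every venue $i$ on every step after the first.*

*(a) $|\hat T_i(s)-T_i(s)|\le\eta$ for all $0\le s\le c_i$.*

*(b) If $c_i<V$ and slot $(i,c_i+1)$ is familiar, then $T_i(c_i)\le\eta$.*

**Proof:** The draw $s_i$ is independent of the past and of the current allocation. So each slot $(i,u)$ provides two coins: when reached it is filled with probability $q_i(u)$, and when used it is reached with probability $T_i(u-1)$. We apply Lemma 1 to obtain, at all times and for all $i$ and $1\le u\le c\le V$,

$$N_i(u)\ge m_c\ \Longrightarrow\ \left|\frac{H_i(u)}{N_i(u)}-q_i(u)\right|\le\frac{\eta}{c}, \tag{3}$$

$$A_i(u)\ge n\ \Longrightarrow\ \left|\frac{N_i(u)}{A_i(u)}-T_i(u-1)\right|\le\frac{\eta}{2}. \tag{4}$$

The exponents $2\ell\alpha^2$ are $2m_c\eta^2/c^2\ge 256L/9$ and $n\eta^2/2\ge m_V\eta\ge128L/3$. Both exceed $4L$, so each application fails with probability at most $2e^{-4L}\le\delta/(8KV^2)$. There are at most $2KV^2$ applications, so with probability at least $1-\delta/2$ none fails.

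For (a), every $1\le u\le c_i$ has $N_i(u)\ge N_i(c_i)\ge m_{c_i}$. By (3), each of the at most $c_i$ factors of $\hat T_i(s)$ is within $\eta/c_i$ of the corresponding factor of $T_i(s)$. All factors lie in $[0,1]$, so replacing them one at a time changes the product by at most $\eta$ in total.

For (b), the definition of the cut-off gives $N_i(c_i+1)<m_V\le n\eta/2$. The ratio in (4) at $u=c_i+1$ is therefore below $\eta/2$, and so $T_i(c_i)\le\eta$. ∎

### 4.2 The Exploitation Lemma

**Lemma 3 (Exploitation Lemma)** *On the event of Lemma 2, at any step and for any volume, a greedy allocation that uses only familiar slots is $\epsilon$-optimal.*

**Proof:** No slot is familiar on the first step, so (a), (b) and (2) all apply. By (b), any venue with $v_i>c_i$ has $T_i(c_i)\le\eta$. We claim that for $i\ne j$ with $v_i\ge1$,

$$T_j(v_j+1)\ \le\ \hat T_j(v_j+1)+\eta\ \le\ \hat T_i(v_i)+\eta\ \le\ T_i(v_i)+3\eta. \tag{5}$$

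For the first inequality, if $v_j>c_j$ then $T_j(v_j+1)\le T_j(c_j)\le\eta$. Otherwise let $s=\min\{v_j+1,c_j\}$. By (a) and the optimistic modification,

$$T_j(v_j+1)\le T_j(s)\le\hat T_j(s)+\eta=\hat T_j(v_j+1)+\eta .$$

The second inequality is (2). The third follows from (a) if $v_i\le c_i$, and otherwise from $\hat T_i(v_i)\le\hat T_i(c_i)\le T_i(c_i)+\eta\le2\eta$.

Any other allocation $\vec a$ of the same volume arises from $\vec v$ by moving at most $V$ units, each from a venue $i$ with $a_i<v_i$ to a venue $j$ with $a_j>v_j$. By (1), such a move loses at least $T_i(v_i)$ and gains at most $T_j(v_j+1)$. Thus (5) gives $F(\vec a)-F(\vec v)\le3\eta V=\epsilon$. ∎

### 4.3 Putting the Pieces Together

Let

$$M=KVn=O\!\left(\frac{KV^6}{\epsilon^3}\ln\frac{2V}{\delta_0}\right),\qquad R=\left\lceil\frac{3M}{\epsilon}\right\rceil .$$

For $\delta_0=\delta/K$, or $\delta$ divided by any larger polynomial, both are polynomial in $K$, $V$, $1/\epsilon$ and $\ln(1/\delta)$.

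**Theorem 1 (Main Theorem)** *With probability at least $1-\delta$ over the draws from $Q$ and the $P_i$, Algorithm 2 is $\epsilon$-optimal on all but at most $M$ steps of its infinite run. On this event:*

*(i) In every block of at least $R$ consecutive steps, at least a $1-\epsilon$ fraction of the allocations are $\epsilon$-optimal.*

*(ii) After a learning period of length $\tau$, drawn independently and uniformly from $\{1,\dots,R\}$, each later step $\tau+1,\tau+2,\dots$ is $\epsilon$-optimal with probability at least $1-\epsilon$ over $\tau$.*

**Proof:** On the event of Lemma 2, every allocation that is not $\epsilon$-optimal uses an unfamiliar slot, by Lemma 3. Each of the $KV$ slots is used at most $n$ times while unfamiliar, which gives the bound $M$. Part (i) follows because $M/R\le\epsilon$. Part (ii) follows because, for each fixed $d$, step $\tau+d$ is uniform on a block of $R$ steps. ∎

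We remark that the proof never uses $Q$. The volumes may be chosen by an adversary who sees the past.

## 5 Guarantees with a Fixed Deadline

We now take the probability $1-\epsilon$ to be over the next volume alone. Call a set of estimates *good* if *Greedy*, run on them with a volume drawn from $Q$, is $\epsilon$-optimal with probability at least $1-\epsilon$. The strictest reading of the original theorem says that, with probability $1-\delta$, the estimates are good on every step after a fixed polynomial deadline. We refute this reading and then repair it. Theorem 1 does not depend on this section.

### 5.1 Exploration Can Come Late

Two late failures at one venue can make the algorithm try a slot at another venue that it has never reached.

**Theorem 2** *Let $K=V=2$ and $\epsilon=1/2$, and let every volume equal $2$. Fix any $\delta_0\in(0,1)$, initial estimates and tie-breaking rule. Let $t>2m_2+4$, and let each venue draw $0$ with probability $1/t$ and $1$ otherwise. Then with probability at least $1/(16t^3)$, the estimates on step $t+1$ are not good.*

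**Proof:** Consider the event that all venue draws in the first $t$ steps equal $1$, except for three zeros: at venue 2 on the first step it is used, and at venue 1 on steps $t-1$ and $t$.

In the first $t-2$ steps, venue 1 receives both units at most $m_2$ times. Indeed, after that many we have $c_1=2$ and $\hat T_1(2)=0$, whereas $\hat T_2(1)\ge1-1/m_1>0$. Hence $N_2(1)\ge t-2-m_2>t/2$ after step $t-2$. In particular the zero at venue 2 has occurred by then, and the event has probability $t^{-3}(1-1/t)^{2t-3}\ge1/(16t^3)$.

After that zero, and through step $t-1$, we have $\hat T_2(2)\le\bar T_2(1)<1=\hat T_1(1)$, so venue 2 does not receive both units. Thus in the first $t-1$ steps slot $(2,2)$ is never reached, and venue 1 is used at least $t-2$ times, including on step $t-1$. On steps $t$ and $t+1$ we therefore have $c_1\ge1$, $c_2=1$, and

$$\hat T_2(1)=\hat T_2(2)=1-\frac1{N_2(1)}>1-\frac2t .$$

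If venue 1 is used on step $t$, it shows a second zero, and then $\hat T_1(1)\le1-2/t$. If it is not used, then $\hat T_1(1)\le\hat T_2(2)$ already, and step $t$ strictly increases the right side while leaving the left unchanged. Either way, $\hat T_1(1)<\hat T_2(2)$ on step $t+1$, and both units go to venue 2. This has value $1-1/t$, while an even split has value $2(1-1/t)$. The difference exceeds $1/2$. ∎

If the deadline and $\ln(1/\delta_0)$ are polynomial in $\ln(1/\delta)$, we can choose such a $t$ beyond the deadline and still polynomial in $\ln(1/\delta)$. For small $\delta$ we then have $1/(16t^3)>\delta$. So the strictest reading fails, even for a single step.

### 5.2 Two Repairs

Here we break ties by a fixed order on the venues. Then, for given estimates, a smaller volume uses a subset of the slots used by a larger one. Call a step *routine* if it uses only familiar slots. The learner can recognize such steps, and at most $M$ steps are not routine.

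**Theorem 3** *With probability at least $1-\delta$, both of the following hold.*

*(i) The estimates of Algorithm 2 are good on all but at most $R$ steps.*

*(ii) Some step among the first $R$ is routine, and the estimates used on such a step of largest volume are good. A learner that keeps them after step $R$ is therefore $\epsilon$-optimal on every later step with probability at least $1-\epsilon$, conditionally on the entire past.*

**Proof:** Let $w$ be the largest volume with $\Pr(V^t\ge w)\ge\epsilon$, so that $\Pr(V^t>w)<\epsilon$. Call a step *ready* if *Greedy* with volume $w$ would use only familiar slots. This depends only on earlier steps. On the event of Lemma 2, the estimates of a ready step are good, because Lemma 3 applies to every volume up to $w$. Also, a routine step with $V^t\ge w$ is ready.

Regard the event $V^t\ge w$ as heads. Apply Lemma 1 twice with $\ell=R$ and $\alpha=\epsilon/2$, once tossing only on steps that are not ready, and once tossing on every step. Since $R\epsilon^2/2\ge n\epsilon\ge4L$, each application fails with probability at most $\delta/8$. Otherwise, $R$ tosses yield at least $R\epsilon/2>M$ heads, and so include a routine step with $V^t\ge w$, which is ready.

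In the first application this is impossible, so fewer than $R$ steps are not ready, proving (i). In the second, it shows that the routine step of largest volume among the first $R$ has volume at least $w$. That step is ready, proving (ii). ∎

We close with a remark on the *unconditional* probability of error at a fixed late step. With ties unrestricted, as in the original algorithm, this cannot be bounded either. Take $V=1$, one venue that always draws $1$, and one that always draws $0$. Both estimates equal $1$ until the second venue is tried, so a tie-breaking rule can postpone a certain error to any chosen step. We do not settle whether particular tie-breaking rules admit such a bound.
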